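# Multi-Epoch Matrix Mechanisms for Private Covariance Streams: A Sharp Threshold of Computability

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms release linear functions of a stream under differential privacy (DP), and online PCA is one of their proposed applications. There, each contribution is a positive semidefinite matrix. We ask how much noise this saves when a user participates several times. Ignoring positivity gives a semidefinite program whose noise variance is safe for matrices of every size, and is at most twice what is needed. We prove that no algorithm, whatever its running time, improves on this factor of two: it is undecidable whether positivity saves almost nothing or almost half. The same threshold holds for the loss of the optimal factorization under fixed epoch order. As a result, the known reductions from vector to scalar contributions have no analogue for covariances. The matrix size needed to exhibit 51% of the worst-case privacy loss has no computable bound in the number of epochs. For matrices of a fixed size $r\ge3$, every approximation factor below $2-2/r$ is NP-hard. The proof combines $\mathrm{MIP}^*=\mathrm{RE}$ with a dimension-free bound on the skewness of a sum of independent random matrices.

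## 1 Introduction

The matrix mechanism factors a workload as $\mathbf A=\mathbf B\mathbf C$ and adds Gaussian noise to the encoded stream $\mathbf C\mathbf x$. If each user participates once, the required noise is set by the largest column norm of $\mathbf C$ (Denisov et al., 2022). Only the norm of a contribution matters.

Choquette-Choo, McMahan, Rush and Thakurta (2023), henceforth CMRT, extended the mechanism to repeated participation and found that the dimension of the contributions now matters too. Vectors can have higher sensitivity than scalars. The effect is nonetheless under control. It vanishes when $\mathbf C^\top\mathbf C\ge0$ entrywise, it costs at most $\pi/2$ in variance (Nesterov, 1998), and with $k$ participations it stops growing by dimension $k$. A mechanism can therefore be calibrated once and reused in every dimension.

CMRT name online PCA as a further application, and one of their two neighboring relations zeroes out a user. Neighboring streams then differ by positive semidefinite (PSD) matrices, which cannot point in opposite directions. This can help. For $\mathbf C=(1,-1)$ and a user present in both steps, the squared sensitivity is $4$ for unit vectors and $2$ for unit PSD matrices. We ask:

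*What is the multi-epoch sensitivity of a covariance stream, and can it also be found by looking in low dimension?*

**Our Contributions**

1) We determine how well this sensitivity can be approximated. Ignoring positivity loses at most a factor $2$ in variance, and every smaller factor is uncomputable (Prop. 2.1, Thm. 2.2).

2) We rule out a reduction to matrices of any computable size (Cor. 2.3). At a fixed size we prove NP-hardness, with a factor that tends to the same threshold (Thm. 2.4).

3) We show that optimizing the factorization does not avoid the problem. The threshold for the optimal loss is also $2$, even for nonnegative workloads (Thm. 3.1).

4) Our main tool turns any PSD stream that beats the threshold into an entangled strategy for a two-player game (Thm. 4.2). Its constants do not depend on the size or the spectra of the matrices.

**Related work** Private online PCA goes back to Dwork et al. (2014), and Kalinin et al. (2025a) release second moments with matrix mechanisms. Lebeda (2025) uses nonnegativity to reduce the noise for counting queries. Recent multi-epoch analyses bound sensitivity by sums of $|(\mathbf C^\top\mathbf C)_{ij}|$ (Kalinin et al., 2025b). Undecidability is known for the sensitivity of relational queries (Arapinis et al., 2016) and for the privacy of general programs (Barthe et al., 2020). Here the program is one linear map followed by Gaussian noise.

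Gram matrices of PSD matrices form the completely positive semidefinite cone (Laurent and Piovesan, 2015), which encodes entangled games (Sikora and Varvitsiotis, 2017). Undecidability of exact optimization over this cone thus follows from Ji et al. (2020). Our contribution is the exact approximation threshold for the convex quadratic objectives that arise as sensitivities. Mousavi and Spirig (2025) study sharp thresholds for operator problems under a quantum unique games conjecture. Our result uses no conjecture.

Our reduction follows the plan of Guruswami et al. (2016) and Briët et al. (2017), who project onto a subspace defined by the smooth label cover problem of Khot (2002). Their soundness proofs decode commuting variables. Undecidability of quantum smooth label cover is due to Culf et al. (2025), and we derive the variant we need. We also borrow the resolvent form of Lindeberg's method (Chatterjee, 2006), integration over spectral cutoffs (Connes, 1976), correlated sampling (Holenstein, 2009), and the anticommuting matrices of Tsirelson (1987).

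**Example- and user-level covariances** Under user-level DP, a client holding vectors $y_1,y_2,\dots$ contributes $\sum_j y_jy_j^\top$, clipped in Frobenius norm. This can be any PSD matrix in the unit ball. The same is true at the example level for the preconditioner statistic $GG^\top$ of a matrix-shaped gradient $G$. We take the clipping norm to be $1$.

## 2 Sensitivity for Covariance Streams with Multiple Participations

A stream has $n$ steps. A *participation schema* $\Pi$ lists the sets $\pi\subseteq[n]$ of steps in which one user may contribute. Under $(k,b)$-participation, $n=kb$ and the maximal patterns are the residue classes modulo $b$. Every-step participation is the case $b=1$. Unless we say otherwise, neighboring streams differ by zeroing out one user.

Let $\mathcal P_r$ be the set of real PSD $r\times r$ matrices of Frobenius norm at most $1$, and write $\mathbf X=\mathbf C^\top\mathbf C$.

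**Definition 1.** The squared **covariance sensitivity** of $\mathbf C$, at size $r$ and over all sizes, is
$$
s_r(\mathbf C)=\max_{\pi\in\Pi}\ \max_{P_i\in\mathcal P_r}\ \sum_{i,j\in\pi}\mathbf X_{ij}\operatorname{tr}(P_iP_j),
\qquad s_{\rm psd}(\mathbf C)=\sup_r s_r(\mathbf C).
$$

With noise variance $\sigma^2$ per entry, releasing $\mathbf C\mathbf x+\mathbf z$ satisfies $\rho$-zCDP at size $r$ exactly when $\rho\ge s_r/(2\sigma^2)$. The guarantee extends to adaptive streams by CMRT. So $s_{\rm psd}$ determines the least noise that is safe at every size.

An algorithm *approximates $s$ within a factor $c$* if it always halts and returns a number in $[s,cs]$. Guarantees that come from a semidefinite program (SDP) hold up to numerical precision.

**Ignoring positivity** For arbitrary vectors of norm at most $1$, the squared sensitivity over all dimensions is given by one SDP per pattern:
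$$
s_{\rm vec}(\mathbf C)=\max_{\pi\in\Pi}\ \max\{\operatorname{tr}(\mathbf X_{[\pi,\pi]}\Gamma):\ \Gamma\succeq0,\ \Gamma_{ii}=1\}.
$$

**Proposition 2.1.** For every $\mathbf C$ and $\Pi$, we have $\tfrac12 s_{\rm vec}\le s_{\rm psd}\le s_{\rm vec}$.

**The limit of computation** Our main result is that no algorithm can tell the two ends of this interval apart.

**Theorem 2.2.** Fix $\varepsilon\in(0,1/4)$ and $b\ge1$. From a Turing machine one can compute a number of epochs $k$ and a rational, invertible, lower-triangular $\mathbf C$ with the following properties under $(k,b)$-participation.

- $s_{\rm vec}(\mathbf C)\le1$.
- If the machine halts, then $s_{\rm psd}(\mathbf C)\ge1-\varepsilon$.
- If it does not halt, then $s_{\rm psd}(\mathbf C)\le\frac12+\varepsilon$.

Hence no algorithm approximates $s_{\rm psd}$ within any constant factor below $2$.

**Remark** An invertible $\mathbf C$ is a valid encoder for every workload, so the theorem applies to calibrating a given factorization of the prefix-sum matrix. It also limits what can be proved. Take $\varepsilon=0.01$, $\sigma^2=1/2$, and a machine that searches for a contradiction in ZFC. If ZFC is consistent, the resulting mechanism is $0.51$-zCDP at every size, but ZFC cannot prove that it is $0.98$-zCDP at every size.

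**Reductions to small matrices** Let $R(k)$ be the least $r$ such that $s_r(\mathbf C)\ge0.51\,s_{\rm psd}(\mathbf C)$ for every $\mathbf C$ with $k$ columns, under every-step participation.

**Corollary 2.3.** $R(k)$ is finite for each $k$, but $R$ has no computable upper bound.

For unconstrained vectors the corresponding dimension is $1$, since $2/\pi>0.51$. If the size $r$ is fixed in advance, then $s_r$ can be computed by exhaustive search, but the threshold reappears as a limit on efficient computation.

**Theorem 2.4.** For each fixed $r\ge3$, approximating $s_r$ within any constant factor below $2-2/r$ is NP-hard. The same holds when contributions are nonnegative vectors in the unit ball of $\mathbb R^r$.

**Where the difficulty disappears** Two variants show that the difficulty comes from asymmetry of the spectrum. The second arises in distributed PCA, where clients report projectors onto their leading eigenspaces (Fan et al., 2019).

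**Proposition 2.5.**

1. If neighbors replace one user's PSD contributions by other PSD contributions, the squared sensitivity over all sizes is exactly $2s_{\rm vec}$.
2. Fix a rational $\beta\in(0,1/2]$ and every-step participation. Suppose contributions are projectors of rank $\beta r$, scaled to unit norm. An SDP approximates the squared sensitivity over all sizes within $2(1-\beta)$. For $\beta<1/2$, no algorithm achieves a smaller constant factor.

Proofs for this section are in App. A.

## 3 Optimal Matrices for Covariance Streams

A designer is free to choose the encoder, and good encoders might be easy to analyze. Following CMRT, define the optimal loss
$$
\mathcal L_{\rm psd}(\mathbf A)=\inf_{\mathbf B\mathbf C=\mathbf A}\|\mathbf B\|_F^2\,s_{\rm psd}(\mathbf C),
$$
and define $\mathcal L_{\rm vec}$ likewise. For invertible $\mathbf A$, SDP duality gives
$$
\mathcal L_{\rm vec}(\mathbf A)=\min_{\mathbf X\succ0,\ y}\ \operatorname{tr}(\mathbf A^\top\mathbf A\mathbf X^{-1})
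\quad\text{s.t.}\quad \mathbf X_{[\pi,\pi]}\preceq\operatorname{diag}(y_\pi),\ \ \mathbf 1^\top y_\pi\le1\quad(\pi\in\Pi).
$$
This program has polynomial size under $(k,b)$-participation. By Prop. 2.1, it approximates $\mathcal L_{\rm psd}$ within $2$.

**Theorem 3.1.** No algorithm, given $k$, $b$ and a rational workload $\mathbf A$, approximates $\mathcal L_{\rm psd}(\mathbf A)$ under $(k,b)$-participation within a constant factor below $2$. This holds even if $\mathbf A$ is invertible, lower triangular and entrywise nonnegative.

The proof (App. B) gives each batch a rotated copy of a hard encoder. The resulting workload is so symmetric that changing the factorization gains essentially nothing.

## 4 Encoders from Two-Player Games

**Smooth games** A *game* has a finite set of questions $u$, each with a finite label set $L_u$. It also has a rational distribution on *edges* $e=(u,u',p,p')$, where $p:L_u\to L_e$ and $p':L_{u'}\to L_e$. We require this distribution to be invariant under swapping $(u,p)$ with $(u',p')$. Questions and edges of probability zero are discarded.

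Alice receives $u$ and answers $i\in L_u$. Bob receives $u'$ and answers $i'\in L_{u'}$. They win if $p(i)=p'(i')$. We write $\operatorname{val}$ for their best winning probability with shared randomness, and $\operatorname{val}^*$ for the supremum with finite-dimensional entanglement.

The game is *$(t,\gamma)$-smooth* if every fiber of every $p$ has at most $t$ elements, and
$$
\Pr[p(i_1)=p(i_2)\mid u]\le\gamma\qquad\text{for all $u$ and all distinct } i_1,i_2\in L_u .
$$
An *operator solution of size $D$* consists of real orthogonal projectors $E_{u,i}$ with $\sum_iE_{u,i}=I_D$, such that
$$
\sum_{p(i)=j}E_{u,i}=\sum_{p'(i')=j}E_{u',i'}\qquad\text{for every edge $e$ and } j\in L_e .
$$

**Proposition 4.1.** Fix $\eta,\gamma_0>0$, and consider $(t,\gamma)$-smooth games with $t^5\gamma\le\gamma_0$.

1. From a Turing machine one can compute such a game that has an operator solution if the machine halts, and has $\operatorname{val}^*<\eta$ otherwise.
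2. For such games with label sets of a sufficiently large constant size, it is NP-hard to distinguish an operator solution of size $1$ from $\operatorname{val}<\eta$.

**The encoder** Fix an integer $q\ge2$. The steps of the stream are the pairs $(u,x)$ with $x\in[q]^{L_u}$. Let $\nu$ be the distribution that draws $u$ as in the game and $x$ uniformly. Let $\mathcal E\subseteq L_2(\nu)$ consist of the functions
$$
f(u,x)=\sum_{i\in L_u}a_{u,i,x_i}
$$
whose coefficients satisfy
$$
\sum_{c\in[q]}a_{u,i,c}=0,\qquad \sum_{p(i)=j}a_{u,i,c}=\sum_{p'(i')=j}a_{u',i',c} \tag{1}
$$
for all indices and all edges. Define the rational PSD matrix $\mathbf X$ by
$$
y^\top\mathbf Xy=\|\operatorname{Proj}_{\mathcal E}\,y\|_{L_2(\nu)}^2 .
$$
Sensitivities depend only on $\mathbf X$. We evaluate them under every-step participation.

**Theorem 4.2.** For every game and every $q\ge2$:

1. $s_{\rm vec}\le1$.
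2. An operator solution of size $D$ gives $s_{Dq}\ge1-1/q$.
3. For each $\varepsilon\in(0,1/2)$ there are $\eta,\gamma_0>0$, depending only on $\varepsilon$ and $q$, with the following property. If the game is $(t,\gamma)$-smooth with $t^5\gamma\le\gamma_0$, and $s_r\ge\frac12+\varepsilon$ for some $r$, then $\operatorname{val}^*\ge\eta$ and $\operatorname{val}\ge\eta/r$.

Part 3 is the main step, and App. C proves it as follows. Projecting a PSD stream onto $\mathcal E$ gives, for each $u$, a sum of independent centered random matrices. To beat $1/2$, many of these sums must have a skewed spectrum. By Lindeberg's method, some individual summands must then be large, and the players answer with their labels.

The obstacle is that "large" has no common meaning. The summands do not commute, their spectra may span arbitrarily many scales, and the two players see different scales. We therefore integrate over all scales and give the players widely separated cutoffs. Their disagreement is then confined to a subspace of small weighted rank.

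## 5 Discussion and Conclusions

With one participation, the shape of a contribution is irrelevant. With many, positivity can halve the noise variance, yet no calibration algorithm that covers all sizes has a better worst-case guarantee than the one that ignores positivity. A numerical search over small covariance matrices can underestimate the privacy loss by a factor close to $2$.

These are worst-case results. When $\mathbf C^\top\mathbf C\ge0$, as for the optimized encoders in the experiments of CMRT, identical contributions are worst and $s_1=s_{\rm psd}=s_{\rm vec}$. Undecidability also needs contributions of unbounded rank. We do not know how much positivity saves for the optimal factorization of the prefix-sum workload.

## A Analysis for Sec. 2

We use Prop. 4.1 and Thm. 4.2, which App. C proves independently of this appendix.

### A.1 Proof of Prop. 2.1

The upper bound holds because matrices are vectors. For the lower bound, let unit vectors $v_i$ attain $s_{\rm vec}$. Take real, symmetric, traceless, pairwise anticommuting involutions $J_l$ of some size $D$. Set $J(v)=\sum_lv_lJ_l$ and
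$$
P_i^\pm=\frac{I\pm J(v_i)}{\sqrt{2D}} .
$$
Since $J(v_i)^2=I$, these matrices are projectors of rank $D/2$, scaled to unit norm. Moreover $\operatorname{tr}(P_i^+P_j^+)=(1+\langle v_i,v_j\rangle)/2$. The contributions $P_i^+$ therefore achieve
$$
\tfrac12\big(\mathbf 1^\top\mathbf X_{[\pi,\pi]}\mathbf 1+s_{\rm vec}\big)\ge\tfrac12s_{\rm vec}. \tag{2}
$$
∎

### A.2 Proof of Thm. 2.2

Fix a rational $\varepsilon'\in(0,\varepsilon/3]$ and an integer $q\ge1/\varepsilon'$. Take $\eta,\gamma_0$ from Thm. 4.2 for $(\varepsilon',q)$. Build the game of Prop. 4.1(1) and its matrix $\mathbf X$. Then $s_{\rm vec}\le1$. If the machine halts, $s_{\rm psd}\ge1-\varepsilon'$. Otherwise $s_{\rm psd}\le\frac12+\varepsilon'$.

Add a small multiple of $I$ to $(1-\varepsilon')\mathbf X$ and round a triangular factor. This gives a rational, invertible, lower-triangular $\mathbf C_0$ with
$$
\sum_{i,j}\big|(\mathbf C_0^\top\mathbf C_0-(1-\varepsilon')\mathbf X)_{ij}\big|\le\varepsilon' .
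$$
Each squared sensitivity is $1$-Lipschitz in this entrywise norm, so $\mathbf C_0$ proves the case $b=1$. For general $b$ use $\mathbf C_0\otimes I_b$, for which every maximal pattern has Gram matrix $\mathbf C_0^\top\mathbf C_0$.

Finally, let $c<2$ and choose $\varepsilon$ with $c(\frac12+\varepsilon)<1-\varepsilon$. A factor-$c$ approximation would decide the halting problem. ∎

### A.3 Proof of Cor. 2.3

On the compact set $\{\mathbf X\succeq0:\operatorname{tr}\mathbf X=1\}$, the functions $s_r$ are uniformly Lipschitz and increase to $s_{\rm psd}$. They therefore converge uniformly. Mutually orthogonal contributions give $s_{\rm psd}\ge1$ on this set, so $R(k)$ is finite.

For any given $r$, a search over a finite net computes $s_r$ to any precision. A computable bound on $R$ would thus approximate $s_{\rm psd}$ within $1.97$, contradicting Thm. 2.2. ∎

### A.4 Proof of Thm. 2.4

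Fix a small $\varepsilon>0$, set $q=r$, and take $\eta,\gamma_0$ from Thm. 4.2. Use Prop. 4.1(2) with soundness $\eta/r$. The label sets have constant size, so $\mathbf X$ and its rounded factor are computed in polynomial time.

The two cases give $s_r\ge1-1/r$ and $s_r<\frac12+\varepsilon$, up to an arbitrarily small rounding error. In the first case the stream (3) of App. C.2 is diagonal. The same gap therefore holds for diagonal PSD matrices, which are nonnegative vectors. ∎

### A.5 Proof of Prop. 2.5

*Part 1.* For $P,P'\in\mathcal P_r$ we have $\operatorname{tr}(PP')\ge0$, so $\|P-P'\|_F^2\le2$. This gives the upper bound. The differences $P_i^+-P_i^-$ from App. A.1 have inner products $2\langle v_i,v_j\rangle$ and attain it.

*Part 2.* Each contribution equals $\sqrt{\beta/r}\,I+Z_i$, where $Z_i$ is traceless and $\|Z_i\|_F^2=1-\beta$. The squared sensitivity is thus at most
$$
\beta\,\mathbf 1^\top\mathbf X\mathbf 1+(1-\beta)s_{\rm vec}\le(1-\beta)\big(\mathbf 1^\top\mathbf X\mathbf 1+s_{\rm vec}\big).
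$$
Taking direct sums of copies of $P_i^+$, padding with zeros and rescaling gives relative rank $\beta$ without changing the inner products. By (2), the right side is within a factor $2(1-\beta)$ of the true value.

For hardness, choose $q$ with $\beta q$ an integer. In (3), replace $e_ce_c^\top$ by the projector onto the $\beta q$ cyclically consecutive coordinates starting at $c$, and rescale. These projectors average to $\beta I$, so the calculation in App. C.2 gives the value $1-\beta$ in the halting case. In the other case the value is at most $s_{\rm psd}\le\frac12+\varepsilon$. Rounding as in App. A.2 finishes the proof. ∎

## B Analysis for Sec. 3

*Proof of Thm. 3.1.* Write $\mathcal L=\mathcal L_{\rm psd}$ and $s=s_{\rm psd}$, and allow rectangular workloads.

The function $\sqrt{\mathcal L}$ obeys the triangle inequality. To see this, scale two factorizations so that $\|\mathbf B_l\|_F^2=s(\mathbf C_l)$. Then place the decoders side by side and stack the encoders. The squared Frobenius norms add, and $s$ is subadditive.

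Let $\mathbf C_0$ be a rational matrix with $k$ columns, and let $s_0$ be its value of $s$ under every-step participation. Pad it with zero rows to $\ell$ rows, where $\ell$ is a power of two. Let $\mathbf H$ be a $\pm1$ Hadamard matrix of order $\ell$. Index $b=2^\ell\ell!$ batches by the signed permutation matrices $\mathbf U$. Let $\mathbf A_0$ have the columns $\mathbf H\mathbf U\mathbf C_0$ at the $k$ steps of batch $\mathbf U$. We claim that
$$
\mathcal L(\mathbf A_0)=\ell^2s_0 .
$$
The upper bound follows by taking $\mathbf B=\mathbf H$.

For the lower bound, let $\Gamma$ be the Gram matrix of $k$ feasible contributions, and put $v=\operatorname{tr}(\mathbf C_0\Gamma\mathbf C_0^\top)$. Let $\mathbf V$ be block diagonal with one block $\Gamma^{1/2}/\sqrt b$ per batch. Averaging over $\mathbf U$ gives $\mathbf A_0\mathbf V\mathbf V^\top\mathbf A_0^\top=vI_\ell$. For any factorization $\mathbf A_0=\mathbf B\mathbf C$, the nuclear norm then satisfies
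$$
\ell\sqrt v=\|\mathbf A_0\mathbf V\|_*\le\|\mathbf B\|_F\|\mathbf C\mathbf V\|_F\le\|\mathbf B\|_F\sqrt{s(\mathbf C)} .
$$
Taking the supremum over $\Gamma$ proves the claim.

Let $c$ be the largest column $\ell_1$ norm of $\mathbf C_0$. Then $\mathbf A_0+c\mathbf 1\mathbf 1^\top$ is nonnegative, and $\mathcal L(c\mathbf 1\mathbf 1^\top)\le c^2k^2\ell$. Append one epoch of zero columns, so that $n=(k+1)b$. Place the result in the last $\ell$ rows of an otherwise zero $n\times n$ matrix. This padding preserves the loss, and the matrix is strictly lower triangular because $b\ge\ell$.

Add $\delta I$ to obtain $\mathbf A$. Since $\mathcal L(\delta I)\le\delta^2n(k+1)$,
$$
\left|\frac{\sqrt{\mathcal L(\mathbf A)}}{\ell}-\sqrt{s_0}\right|\le\frac{ck}{\sqrt\ell}+\frac{\delta\sqrt{n(k+1)}}{\ell}.
$$
Choosing $\ell$ large and then $\delta>0$ small makes the right side as small as we wish. A factor below $2$ for $\mathcal L$ would therefore separate the two cases of Thm. 2.2. ∎

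## C Analysis for Sec. 4

### C.1 Proof of Prop. 4.1

In a *projection game*, Alice and Bob receive questions $u$ and $w$. They win if their answers satisfy $j=p_{uw}(i)$. We use three known results.

**(F1)** (Ji et al., 2020.) From a Turing machine one can compute a finite two-player game with a rational distribution on question pairs $(x,y)$ and a general acceptance predicate, such that the following holds. If the machine does not halt, then $\operatorname{val}^*\le1/2$. If it halts, there are projective measurements $\{P^{1,x}_a\}_a$ and $\{P^{2,y}_b\}_b$ on one finite-dimensional space. These commute for every pair $(x,y)$ that is asked, and $P^{1,x}_aP^{2,y}_b=0$ whenever $(a,b)$ is rejected on that pair. (This is their value-one projective, consistent and commuting strategy, restricted to the support of its state.)

**(F2)** (Dinur et al., 2015.) For all $\kappa,\eta>0$ there is a number of parallel repetitions that takes every projection game with $\operatorname{val}^*\le1-\kappa$ to one with $\operatorname{val}^*<\eta$.

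**(F3)** (Arora et al., 1998; Raz, 1998.) For every $\eta>0$ there is an alphabet size for which it is NP-hard to distinguish projection games with $\operatorname{val}=1$ from those with $\operatorname{val}<\eta$.

**Passing to a projection game** Start from (F1). If some pair that is asked has no accepted answer, the machine does not halt. In that case substitute the game in which Alice must guess Bob's uniform bit.

Give Alice $u=(x,y)$, with the accepted pairs $(a,b)$ as her labels. Give Bob $(1,x)$ or $(2,y)$ with equal probability, and require him to match the corresponding coordinate of her answer. In the halting case, the projectors $P^{1,x}_aP^{2,y}_b$ sum over each fiber to Bob's projectors.

In the other case, consider a strategy with state $\psi$ that loses with probability $\kappa$. We may take its measurements to be projective. Let $A^{xy}_a$ be Alice's measurement of her first coordinate, and let $B$ denote Bob's measurements. Each of the two tests fails with probability at most $2\kappa$, so
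$$
\mathbb E\sum_a\|(A^{xy}_a\otimes I-I\otimes B^{1,x}_a)\psi\|^2\le4\kappa .
$$
Resample $y'$ given $x$. The triangle inequality gives $\mathbb E\sum_a\|((A^{xy}_a-A^{xy'}_a)\otimes I)\psi\|^2\le16\kappa$.

Measuring $A^{xy}$ and $B^{2,y}$ yields a rejected pair with probability at most $2\kappa$. Hence measuring $A^{xy'}$ and $B^{2,y}$ does so with probability at most $(\sqrt{2\kappa}+4\sqrt\kappa)^2\le30\kappa$. The latter is a legal strategy for the original game, so $\kappa\ge1/60$.

Now (F2) reduces the value below $\eta$. In the halting case, tensor products preserve the identities between projectors.

**Smoothing** Let $t$ be the largest size of Alice's label sets in the repeated game, and take an integer $m\ge t^5/\gamma_0$. Draw independent questions $u_1,\dots,u_m$ for Alice and a uniform position $l\in[m]$. Draw $w$ given $u_l$, and then $u_l'$ given $w$.

The new questions are $(u_1,\dots,u_m)$ and the same tuple with $u_l'$ in position $l$. Labels are tuples. The two maps apply $p_{u_lw}$ and $p_{u_l'w}$ in position $l$, and the identity elsewhere.

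This distribution is symmetric, and fibers have size at most $t$. Distinct labels can collide only if $l$ is the one position in which they differ. So the game is $(t,1/m)$-smooth.

Neither value increases. Players of the projection game can draw $l$ and the other coordinates from shared randomness, and Bob can draw $u_l'$ himself and project his answer. In the halting case, tensor products give an operator solution, which becomes real on identifying $\mathbb C^D$ with $\mathbb R^{2D}$. This proves part 1.

For part 2, apply the same smoothing to (F3). Here $t$ and $m$ are constants. ∎

### C.2 Proof of Thm. 4.2, parts 1 and 2

For a vector- or matrix-valued stream $P$, apply $\operatorname{Proj}_{\mathcal E}$ entrywise. The objective in Definition 1 is then $\mathbb E_\nu\|\operatorname{Proj}_{\mathcal E}P\|_F^2$. This is at most $\mathbb E_\nu\|P\|_F^2\le1$, which proves part 1.

Given an operator solution, let
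$$
P(u,x)=\frac1{\sqrt D}\sum_{i\in L_u}E_{u,i}\otimes e_{x_i}e_{x_i}^\top\ \in\ \mathcal P_{Dq}. \tag{3}
$$
The stream $P-I/(q\sqrt D)$ has coefficients $D^{-1/2}E_{u,i}\otimes(e_ce_c^\top-I/q)$, which satisfy (1). Constants are orthogonal to $\mathcal E$, so this stream is the projection of $P$. Its squared norm is $1-1/q$. ∎

### C.3 Lemmas for part 3

**Notation** For a matrix-valued function of $\lambda>0$, and for a finite family of such functions, put
$$
\tau(Y)=\int_0^\infty\operatorname{tr}Y(\lambda)\,\lambda\,d\lambda,\qquad \|(Y_\alpha)_\alpha\|_z^z=\sum_\alpha\tau(|Y_\alpha|^z).
$$
These norms satisfy Hölder's inequality, by the Schatten and scalar Hölder inequalities.

Let $a_{u,i,c}$ be real symmetric $r\times r$ matrices satisfying (1). Fix a question $u$ and drop it from the notation. Write $\alpha=(i,c)$ and $p(\alpha)=(p(i),c)$. These extended maps are still $(t,\gamma)$-smooth. For a cutoff $K\ge1$, define
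$$
S=\sum_\alpha a_\alpha^2,\qquad Q(\lambda)=\mathbf 1[S\le K^2\lambda^2],\qquad g_\alpha(\lambda)=\frac{Qa_\alpha Q}{\lambda},\qquad T=\sum_\alpha g_\alpha^2 ,
$$
where $Q$ is a spectral projector of $S$. Then $T\preceq QSQ/\lambda^2\preceq K^2I$. In particular $\|g_\alpha\|_{\rm op}\le K$. For $z>2$ we obtain
$$
\sum_\alpha|g_\alpha|^z\preceq K^zI,\qquad
\tau(I-Q)=\frac{\operatorname{tr}S}{2K^2},\qquad
\|g\|_z^z\le\tau(T^{z/2})\le\frac{K^{z-2}}{z-2}\operatorname{tr}S. \tag{4}
$$
The integrals are evaluated one eigenvalue of $S$ at a time. The bound $\|g\|_z^z\le\tau(T^{z/2})$ is the superadditivity of $Y\mapsto\operatorname{tr}Y^{z/2}$ on PSD matrices.

Let $f=\sum_ia_{i,x_i}$ with $x$ uniform, and define $\operatorname{skew}(u)=\mathbb E_x\operatorname{tr}(f|f|)$.

**Lemma C.1 (skewness requires large summands).**
$$
\operatorname{skew}(u)\le\frac{2\operatorname{tr}S}{K^2}+\|g\|_3^3 .
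$$

*Proof.* Let $\chi(y)=y/(1+y^2)$. For real $y$,
$$
y|y|=\frac2\pi\int_0^\infty\frac{y^3}{y^2+\lambda^2}\,d\lambda=\frac2\pi\int_0^\infty\big(y-\lambda\chi(y/\lambda)\big)\,d\lambda .
$$
Since $\mathbb Ef=0$, this gives
$$
\operatorname{skew}(u)=-\frac2\pi\int_0^\infty\mathbb E\operatorname{tr}\chi(f/\lambda)\,\lambda\,d\lambda .
$$

Fix $\lambda$, and put $Y=QfQ/\lambda=\sum_iY_i$ with $Y_i=g_{i,x_i}$. The matrix $f/\lambda-Y$ has rank at most $2\operatorname{tr}(I-Q)$. By interlacing, the eigenvalue counting functions of $f/\lambda$ and $Y$ differ by at most this rank. The total variation of $\chi$ is $2$, so
$$
|\operatorname{tr}\chi(f/\lambda)-\operatorname{tr}\chi(Y)|\le4\operatorname{tr}(I-Q).
$$

Next pass from $Y$ to $-Y$ by changing the sign of one summand at a time. Let $Z$ be the current sum of the other summands, and let $V=\pm Y_i$. The resolvents $R=(Z-\mathrm iI)^{-1}$ and $R'=(Z+V-\mathrm iI)^{-1}$ have norm at most $1$. They satisfy $\operatorname{tr}\chi(Z+V)=\operatorname{Re}\operatorname{tr}R'$ and
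$$
R'=R-RVR+RVRVR-RVRVRVR' .
$$
The linear term has mean zero, since $V$ is centered and independent of $Z$. The quadratic term is the same for both signs. The trace of the last term has modulus at most $\operatorname{tr}|Y_i|^3$. As $\chi$ is odd,
$$
|\mathbb E\operatorname{tr}\chi(Y)|=\tfrac12\,|\mathbb E\operatorname{tr}\chi(Y)-\mathbb E\operatorname{tr}\chi(-Y)|\le\sum_i\mathbb E\operatorname{tr}|Y_i|^3\le\sum_\alpha\operatorname{tr}|g_\alpha|^3 .
$$
Integrate both estimates and use (4). ∎

For an edge at $u$, put $h_j=\sum_{p(\alpha)=j}g_\alpha$ and $F_j=\sum_{p(\alpha)=j}g_\alpha^3$. Define the *collision error*
$$
\Delta=\sum\|g_{\alpha_1}g_{\alpha_2}g_{\alpha_3}g_{\alpha_4}\|_1 ,
$$
where the sum is over quadruples that lie in one fiber of $p$ and are not all equal. Expanding the products gives
$$
\sum_j\Big\|h_j^4-\sum_{p(\alpha)=j}g_\alpha^4\Big\|_1\le\Delta,\qquad
\sum_j\tau(F_jh_j)\ge\|g\|_4^4-\Delta. \tag{5}
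$$

**Lemma C.2 (collisions are small).** $\mathbb E[\Delta\mid u]\le2K^2\sqrt{t^5\gamma}\,\operatorname{tr}S$.

*Proof.* Let $\kappa_j$ be the sum of $\|g_\alpha g_\beta\|_2^2=\tau(g_\alpha^2g_\beta^2)$ over ordered pairs $\alpha\ne\beta$ in fiber $j$. These terms are nonnegative, and the $g_\alpha$ depend only on $u$. Smoothness therefore gives $\mathbb E[\sum_j\kappa_j\mid u]\le\gamma\,\tau(T^2)$.

In each quadruple, one of the three adjacent pairs is distinct. Apply Hölder's inequality with exponent $2$ on that pair and exponent $4$ on the other two factors. Fiber $j$ then contributes at most
$$
3\,t\sqrt{\kappa_j}\,\Big(\sum_{p(\alpha)=j}\|g_\alpha\|_4\Big)^2\le3\,t^{5/2}\sqrt{\kappa_j}\,\Big(\sum_{p(\alpha)=j}\|g_\alpha\|_4^4\Big)^{1/2}.
$$
By Cauchy–Schwarz, $\Delta\le3t^{5/2}(\sum_j\kappa_j)^{1/2}\|g\|_4^2$. Take expectations and use (4) with $z=4$. ∎

At the other end $u'$ of the edge we use a cutoff $K'\ge K$. We mark all objects there with a prime.

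**Lemma C.3 (crossing an edge).** Suppose $M\ge1$, $\operatorname{tr}S,\operatorname{tr}S'\le M$, and $\Delta,\Delta'\le1/2$. Then
$$
\Big|\sum_j\tau\big(F_j(h_j-h_j')\big)\Big|\le\frac{4K^{5/2}M}{\sqrt{K'}} .
$$

*Proof.* Let $Q''$ project onto the intersection of the ranges of $Q$ and $Q'$, and let $N=Q-Q''$. The projector $N$ has rank at most that of $I-Q'$. So $\tau(N)\le M/K'^2$ by (4).

By (1), $Q''(h_j-h_j')Q''=0$. Since $F_j=QF_jQ$, we also have $F_j-Q''F_jQ''=NF_j+Q''F_jN$. The left side of the claim is therefore at most
$$
2\,\|(NF_j)_j\|_{4/3}\,\big(\|h\|_4+\|h'\|_4\big).
$$
By (4) and (5), both $\|h\|_4$ and $\|h'\|_4$ are at most $(K'^2M)^{1/4}$.

Factor $F_j=U_jV_j$, where $U_j$ is the block row of the $g_\alpha$ in fiber $j$, and $V_j$ is the block column of their squares. Using $V_j^\top V_j=\sum_{p(\alpha)=j}g_\alpha^4\preceq K^4I$, we get
$$
\|(NU_j)_j\|_2^2=\tau(NT)\le\frac{K^2M}{K'^2},\qquad
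\|V\|_4^4\le K^4\|g\|_4^4\le K^6M .
$$
Hölder's inequality gives $\|(NF_j)_j\|_{4/3}\le K^{5/2}M^{3/4}/K'$, and the claim follows. ∎

### C.4 Proof of Thm. 4.2, part 3

Define the following constants, which depend only on $\varepsilon$ and $q$:
$$
M=\frac{32q}{\varepsilon},\quad K=\sqrt{\frac{8M}{\varepsilon}},\quad \theta=\frac{\varepsilon^3}{1024KM^2},\quad
K'=\Big(\frac{4K^{5/2}M}{\theta}\Big)^2,\quad \delta=\frac{\theta}{KM},\quad \Delta_0=\frac{\delta^3\theta}{2K^3}.
$$
Choose $\gamma_0>0$ so that $2qK'^2\sqrt{\gamma_0}\le\varepsilon\Delta_0/32$.

**Step 1: many questions are skewed.** Let $P$ attain $s=s_r\in[\frac12+\varepsilon,1]$, and put $f=\operatorname{Proj}_{\mathcal E}P$. Its coefficients $a_{u,i,c}=\mathbb E[f(u,x)\mid x_i=c]$ are symmetric matrices satisfying (1). Let
$$
v_u=\mathbb E_x\|f(u,x)\|_F^2=\operatorname{tr}S_u/q,\qquad\text{so that}\qquad \mathbb Ev_u=s .
$$
Write $f_+$ for the positive part of $f$. Since $P(u,x)\in\mathcal P_r$,
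$$
s=\mathbb E\operatorname{tr}(fP)\le\mathbb E\|f_+\|_F .
$$
If $v_u\ge4$, then $\mathbb E_x\|f_+\|_F\le\sqrt{v_u}\le v_u/2$. If $v_u<4$, we use
$$
\|f_+\|_F\le\tfrac14+\|f_+\|_F^2=\tfrac14+\tfrac12\big(\|f\|_F^2+\operatorname{tr}(f|f|)\big).
$$
Averaging gives $s\le\frac s2+\frac14+\frac12\mathbb E[\operatorname{skew}(u)\mathbf 1_{v_u<4}]$. The last expectation is therefore at least $\varepsilon$. Since $\operatorname{skew}(u)\le v_u$,
$$
\Pr[v_u<4\text{ and }\operatorname{skew}(u)\ge\varepsilon/2]\ge\varepsilon/8 .
$$

Call an edge *good* if its first question satisfies this event, $\operatorname{tr}S'\le M$, and $\Delta,\Delta'\le\Delta_0$. We have $\mathbb E\operatorname{tr}S=\mathbb E\operatorname{tr}S'\le q$. By Markov's inequality, Lemma C.2 and the symmetry of the game, each of the last three conditions fails with probability at most $\varepsilon/32$. An edge is thus good with probability at least $\varepsilon/32$.

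**Step 2: large summands agree on good edges.** Fix a good edge, so that $\operatorname{tr}S<4q\le M$. Lemma C.1 gives $\|g\|_3^3\ge\varepsilon/4$. By Hölder's inequality and (4) with $z=5/2$,
$$
\|g\|_4^4\ge\frac{(\|g\|_3^3)^3}{(\|g\|_{5/2}^{5/2})^2}\ge\frac{(\varepsilon/4)^3}{4KM^2}=4\theta .
$$
Since $\Delta_0\le\theta$, inequality (5) and Lemma C.3 give $\sum_j\tau(F_jh_j')\ge2\theta$.

Let $W_j=\sum_{p(\alpha)=j}|g_\alpha|^3$. By (4), $W_j\preceq K^3I$ and $\sum_j\tau(W_j)\le KM$. For symmetric matrices, expanding in the two eigenbases shows that $\operatorname{tr}(YZ)\le\operatorname{tr}(|Y||Z|)$. Combining this with the scalar bound $|y|\le\delta+y^4/\delta^3$ yields
$$
2\theta\le\sum_j\tau(W_j|h_j'|)\le\theta+\delta^{-3}\sum_j\tau(W_jh_j'^4).
$$
Now apply the first inequality of (5) at $u'$:
$$
\Omega:=\sum_{p(\alpha)=p'(\beta)}\tau\big(|g_\alpha|^3g_\beta'^4\big)\ \ge\ \delta^3\theta-K^3\Delta_0=\frac{\delta^3\theta}{2}. \tag{6}
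$$

**Step 3: the strategy.** Set $A_\alpha=|g_\alpha|^3/K^3$ and $B_\beta=g_\beta'^4/K'^4$. The first family depends only on Alice's question, and the second only on Bob's. By (4), each family sums to at most $I$ at every $\lambda$. We complete each to a measurement with an extra outcome, "pass". On a good edge, (4) also gives $\sum_\alpha\tau(A_\alpha)\le M$ and $\sum_\beta\tau(B_\beta)\le M$.

The players run independent trials. In each trial they share a maximally entangled state of local dimension $r$, and a scale $\lambda$ with density $2\lambda/\Lambda^2$ on $(0,\Lambda]$. Given $\lambda$, the outcome $(\alpha,\beta)$ has probability $\operatorname{tr}(A_\alpha B_\beta)/r$. Each player answers with the label in their first outcome that is not a pass, and answers arbitrarily if there is none.

Fix a good edge. Let $Z=r\Lambda^2/2$, and let $\Omega_\Lambda$ be the part of (6) with $\lambda\le\Lambda$. In one trial, the probability that someone does not pass is at most $2M/Z$. The probability that neither passes and $p(\alpha)=p'(\beta)$ is $\Omega_\Lambda/(K^3K'^4Z)$. The players win whenever the first trial of the former kind is also of the latter kind.

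Let the number of trials tend to infinity, and then let $\Lambda\to\infty$. There are finitely many edges, and the shared scales can be fixed by averaging. We obtain
$$
\operatorname{val}^*\ \ge\ \frac{\varepsilon}{32}\cdot\frac{\delta^3\theta}{4MK^3K'^4}\ =:\ \eta .
$$

For a classical strategy, the players share only $\lambda$. They draw their outcomes independently, with probabilities $\operatorname{tr}A_\alpha/r$ and $\operatorname{tr}B_\beta/r$. Each player passes with the same probability as before. Since $\operatorname{tr}A\operatorname{tr}B\ge\operatorname{tr}(AB)$ for PSD matrices, the probability of agreement in a trial drops by a factor of at most $r$. Hence $\operatorname{val}\ge\eta/r$. ∎
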